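# On the worst-case gain of higher order preconditioned eigensolvers under flexible preconditioning

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The $(k)$-schemes compute the smallest eigenvalue of a symmetric positive definite matrix $A$ by applying the Rayleigh-Ritz procedure to $k-1$ iterates and one preconditioned residual. They include preconditioned steepest descent (PSD, $k=2$) and the locally optimal preconditioned conjugate gradient method (LOPCG, $k=3$). We study their worst-case asymptotic convergence factors for initial Rayleigh quotients below the second eigenvalue. The preconditioners may change in every step, subject to $\|I-B_j^{-1}A\|_A\le\gamma$ with $0<\gamma<1$.

In this setting no $(k)$-scheme reduces the worst-case number of steps per digit of PSD by more than the factor $\pi/(\pi-2)=2.7519\ldots$, and this constant is best possible. The largest reduction is found exactly for $k=4$ and for all odd $k$. The limit of the convergence factors for $k\to\infty$ is determined for every $\gamma$. The factor of the $(k)$-scheme itself is determined for $\gamma\ge1-2/(k-1)^2$, which covers LOPCG for $\gamma\ge1/2$.

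KEY WORDS: Preconditioned eigensolver; Flexible preconditioning; Invert-Lanczos process; Sharp convergence estimate; Szegő quadrature.

## 1. Introduction

The smallest eigenvalue of a discretized self-adjoint elliptic operator is often computed by minimizing the Rayleigh quotient along preconditioned residuals. After a change of basis the problem reads $Ax=\lambda x$, where $A$ is symmetric with eigenvalues $0<\lambda_1<\lambda_2\le\dots\le\lambda_n$. We assume $\lambda_2<\lambda_n$ and write $\rho(x)=(x,Ax)/(x,x)$.

### 1.1. The $(k)$-schemes

Neymeyr [12] arranges such solvers in a hierarchy. For $k\ge2$ the $(k)$-scheme starts from a single vector $x_1$. The iterate $x_{j+1}$ is a Ritz vector for the smallest Ritz value in

$$\operatorname{span}\{x_i:\ \max(1,j-k+2)\le i\le j\}+\operatorname{span}\{B_j^{-1}(Ax_j-\rho(x_j)x_j)\}.\tag{1}$$

This is PSD for $k=2$ and Knyazev's LOPCG method [7] for $k=3$. The preconditioners are symmetric positive definite and satisfy

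$$\|I-B_j^{-1}A\|_A\le\gamma,\qquad 0<\gamma<1.\tag{2}$$

They may depend on $j$, which is called *flexible preconditioning*.

Two limits are treated in [12]. For $B_j=A$ the schemes are truncations of an Invert-Lanczos process, whose Chebyshev convergence factor is

$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\qquad\text{with}\qquad \kappa=\frac{\lambda_2(\lambda_n-\lambda_1)}{\lambda_n(\lambda_2-\lambda_1)}>1.\tag{3}$$

In the experiments reported there, small values of $k$ already come close to the untruncated process. For $\gamma\to1$, flexible preconditioning and a special initial sequence can lead to stationarity [12, Thm. 4.3].

Between these limits one has the sharp PSD estimate [13, Thm. 1.2]. It applies to every $k$, since (1) contains the trial space of PSD. If $\rho(x_j)<\lambda_2$, then

$$\frac{\rho(x_{j+1})-\lambda_1}{\lambda_2-\rho(x_{j+1})}\le\sigma^2\,\frac{\rho(x_j)-\lambda_1}{\lambda_2-\rho(x_j)},\qquad \sigma=\frac{\kappa(1+\gamma)-(1-\gamma)}{\kappa(1+\gamma)+(1-\gamma)}.\tag{4}$$

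The question is how far $\sigma$ can be lowered toward (3) by taking $k$ large and $\gamma$ small.

### 1.2. The worst-case factor

Fix the smallest, the second and the largest eigenvalue. A *run* consists of a matrix $A$ of any finite order with these eigenvalues, a vector $x_1$ with $\rho(x_1)<\lambda_2$, preconditioners satisfying (2), and the resulting iterates. Define

$$\vartheta_k(\gamma,\kappa)=\sup_{\text{runs}}\ \limsup_{j\to\infty}\,(\rho(x_j)-\lambda_1)^{1/(2j)},\qquad G_k=\sup_{0<\gamma<1,\ \kappa>1}\frac{\ln\vartheta_k(\gamma,\kappa)}{\ln\sigma}.$$

Section 2 shows that the three eigenvalues enter only through $\kappa$. By (4), $\vartheta_k\le\sigma$. The *gain* $G_k$ is the largest factor by which the $(k)$-scheme reduces the worst-case number of steps per digit of PSD.

### 1.3. Related results

For a fixed preconditioner, asymptotic estimates for iterations of LOPCG type are given by Ovtchinnikov [15] and by Benner and Liang [1].

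Flexible preconditioning has mainly been studied for linear systems. Golub and Ye [5] and Notay [14] prove upper estimates. Knyazev and Lashuk [8] show that under (2) the conjugate gradient method, with any truncation, can be as slow as steepest descent. Their result is the closest predecessor of ours. It corresponds formally to $\kappa=1$, where exact preconditioning solves the problem in one step and there is no Krylov acceleration to lose.

Crowder and Wolfe [2] and Powell [16] showed that an incorrectly started conjugate gradient iteration can converge only linearly. Our examples build on this idea. Kuruzov, Dorofeev and Gasnikov [9] construct slow trajectories for smooth strongly convex functions by joining an orbit of an orthogonal map to an initial segment, and our construction has the same general form. Their methods also keep old gradients and do accelerate with a window of length of order $\sqrt\kappa$. Vasin and Gasnikov [17] give a lower bound for all span methods with relative gradient errors. It tends to the Chebyshev factor as the error level tends to zero.

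### 1.4. Overview and aim

We prove the following results for the runs of Section 1.2.

1. Always $G_k<\pi/(\pi-2)$, and $G_k\to\pi/(\pi-2)$ as $k\to\infty$. The gain is found exactly for $k=2,4$ and for all odd $k$ (Theorem 5.2 and Table I).
2. For all $\gamma$ and $\kappa$ the factors $\vartheta_k$ converge, as $k\to\infty$, to the root of an explicit scalar equation (Theorem 5.3).
3. For $\gamma\ge1-2/(k-1)^2$ the factor $\vartheta_k$ is the root of an explicit equation of degree at most two (Theorem 5.4).

| $k$ | 2 | 3 | 4 | 5 | 7 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $G_k$ | $1$ | $2$ | $9/4$ | $1+\sqrt2$ | $18/7$ | $\pi/(\pi-2)$ |

Table I. Largest worst-case gain over PSD under flexible preconditioning.

The upper estimates include fixed preconditioners. The lower estimates use the standard initialization but need variable preconditioners, so they do not apply to the iteration with $B_j=A$ for all $j$.

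Section 2 describes the runs geometrically. Section 3 derives upper estimates from polynomial majorants of a single function, and Section 4 derives lower estimates from quadrature rules for the same function. The two are matched in Section 5.

## 2. The geometry of the $(k)$-scheme

Let $\langle u,v\rangle=(u,Av)$ and $|u|=\|u\|_A$. Orthogonality and distances refer to this inner product. Put

$$H=\frac{\lambda_1^{-1}I-A^{-1}}{\lambda_1^{-1}-\lambda_2^{-1}},\qquad \delta(x)=\frac{\langle x,Hx\rangle}{\langle x,x\rangle}=\frac{\lambda_1^{-1}-\rho(x)^{-1}}{\lambda_1^{-1}-\lambda_2^{-1}}.$$

The operator $H$ is self-adjoint. Its kernel is spanned by a unit vector $e$, and its other eigenvalues range from $1$ to $\kappa$. Conversely, every self-adjoint operator with these properties on a finite-dimensional Euclidean space arises in this way, up to an isometry.

Minimizing $\rho$ is the same as minimizing $\delta$. The quantities $\delta$ and $\rho-\lambda_1$ are comparable, and $\delta<1$ means $\rho<\lambda_2$. Write

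$$\delta_j=\delta(x_j),\qquad r_j=(H-\delta_j)x_j,\qquad T_j=B_j^{-1}A.$$

The preconditioned residual in (1) is a positive multiple of $T_jr_j$. The admissible $T_j$ are exactly the self-adjoint operators with $\|I-T_j\|_A\le\gamma$. Hence $\vartheta_k$ depends only on $\gamma$ and $\kappa$.

**Lemma 2.1.** *Every run satisfies*

$$\langle x_i,r_j\rangle=0\qquad\text{for }0\le j-i\le k-1,\tag{5}$$

$$|\langle r_j,r_{j+1}\rangle|\le\gamma\,|r_j|\,|r_{j+1}|.\tag{6}$$

*Proof.* The Ritz residual $r_{j+1}$ is orthogonal to the space (1), which contains $x_{j+1}$. This gives (5), the case $j=1$ being trivial. It also gives $\langle r_j,r_{j+1}\rangle=\langle(I-T_j)r_j,r_{j+1}\rangle$ and hence (6). □

**Lemma 2.2.** *Let $x_1,x_2,\ldots$ satisfy $0<\delta_j<1$ and (5). Put $W_j=\operatorname{span}\{x_i:\max(1,j-k+2)\le i\le j+1\}$ and suppose that*

$$\operatorname{dist}(r_j,W_j)\le\gamma_j|r_j|\qquad\text{with }\gamma_j\le\gamma.$$

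*Then the $x_j$ are the iterates of a run with $\|I-B_j^{-1}A\|_A\le\gamma_j$.*

*Proof.* We have $r_j\ne0$, since $\delta_j$ is not an eigenvalue of $H$. Let $d$ be the orthogonal projection of $r_j$ on $W_j$. As in [11, Lemma 2.3], a suitably scaled Householder reflection $I-T_j$ gives $T_jr_j=d$ and $\|I-T_j\|_A\le\gamma_j$.

Now $\langle d,r_j\rangle=|d|^2>0$, whereas $r_j$ is orthogonal to the iterates in (1). Therefore these iterates and $d$ span $W_j$. By (5), $x_{j+1}$ is a Ritz vector in $W_j$. Its Ritz value is the smallest one, because at most one Ritz value of $H$ is less than $1$. □

## 3. Upper estimates by polynomial majorants

For $0\le q<1$ define

$$P_q(\theta)=\frac{1-q^2}{1-2q\cos\theta+q^2},\qquad M_q[f]=\frac1{2\pi}\int_{-\pi}^{\pi}f(\cos\theta)P_q(\theta)\,d\theta .$$

The Poisson kernel $P_q$ has the Fourier coefficients $q^{|m|}$. Both the upper and the lower estimates are governed by the function

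$$f_\gamma(\xi)=\max(\gamma-\xi,0),\qquad -1\le\xi\le1.$$

The following proof combines (6), whose analogue for steepest descent is used in [3], with a frequency domain argument in the spirit of [4].

**Theorem 3.1.** *Let $p$ be a polynomial of degree at most $k-1$ with $p\ge f_\gamma$ on $[-1,1]$. If $0<q<1$ and*

$$q-\gamma>(\kappa-1)M_q[p],$$

*then $\vartheta_k(\gamma,\kappa)\le q$.*

*Proof.* Put
$$t(\theta)=\gamma-\cos\theta+(\kappa-1)p(\cos\theta)=\sum_{|m|<k}t_me^{\mathrm im\theta}.$$
The assumptions give

$$h(\gamma-\cos\theta)\le t(\theta)\quad\text{for }1\le h\le\kappa,\qquad c:=-\sum_{|m|<k}t_mq^{|m|}>0.\tag{7}$$

Consider a run. By (4) the $\delta_j$ decrease to zero, and we may assume that none of them vanishes. Scale the iterates as $x_j=e+y_j$ with $y_j\perp e$. Then $|y_j|^2\le\delta_j/(1-\delta_j)$ and $r_j=Hy_j+O(\delta_j)$. Thus (5) and (6) yield

$$\langle y_i,Hy_j\rangle=\delta_j(1+\langle y_i,y_j\rangle)=\delta_j(1+O(\delta_i)),\qquad 0\le j-i\le k-1,\tag{8}$$

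$$\langle Hy_j,Hy_{j+1}\rangle\le\gamma|Hy_j||Hy_{j+1}|+O(\delta_j^{3/2}).\tag{9}$$

Let $a_j=q^{-2j}\delta_j$. For $J'\ge J+k$ define $V(\theta)=\sum_{j=J}^{J'}q^{-j}e^{\mathrm ij\theta}y_j$, which takes values in the complexification of $e^\perp$. By (7),

$$(\gamma-\cos\theta)\,|HV|^2\le t(\theta)\,\langle V,HV\rangle .\tag{10}$$

We take means over $\theta$ and denote by $C$ constants that are independent of $J$ and $J'$. By (9) and the arithmetic-geometric mean inequality, the left side of (10) has the mean

$$\gamma\sum_{j=J}^{J'}q^{-2j}|Hy_j|^2-\sum_{j=J}^{J'-1}q^{-2j-1}\langle Hy_j,Hy_{j+1}\rangle\ \ge\ -C\delta_J^{1/2}\sum_{j=J}^{J'}a_j .$$

The right side has the mean $\sum_{i,j}t_{j-i}q^{-i-j}\langle y_i,Hy_j\rangle$. Insert (8) and group the terms by their larger index. The mean is then at most

$$(-c+C\delta_J)\sum_{j=J}^{J'}a_j+C\sum_{j=J}^{J+k-2}a_j .$$

Fix $J$ so that $C(\delta_J^{1/2}+\delta_J)\le c/2$. It follows that $\sum_{j=J}^{J'}a_j$ is bounded independently of $J'$. Hence $\delta_j=O(q^{2j})$. □

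## 4. Lower estimates by quadrature rules

### 4.1. Two Szegő rules

Let $\Theta(\theta)=\int_0^\theta(k-1+P_q(t))\,dt$. For $l\in\mathbb Z$ define nodes and weights by

$$\Theta(\theta_l)=l\pi,\qquad \xi_l=\cos\theta_l,\qquad w_l=\frac{P_q(\theta_l)}{k-1+P_q(\theta_l)}.$$

They depend continuously on $q$. Moreover $\theta_{-l}=-\theta_l$, $\theta_k=\pi$ and $\theta_{l+2k}=\theta_l+2\pi$. For $s\in\{0,1\}$ let $\Lambda_s$ consist of the $k$ residues modulo $2k$ of parity $s$, and put

$$Q_q^s[f]=\sum_{l\in\Lambda_s}w_lf(\xi_l).$$

These are Szegő quadrature rules [6] for the weight $P_q$. We include a short proof of their exactness.

**Lemma 4.1.** *For $|m|\le k-1$ one has $\sum_{l\in\Lambda_s}w_le^{\mathrm im\theta_l}=q^{|m|}$. In particular, $Q_q^s[p]=M_q[p]$ for all polynomials $p$ of degree at most $k-1$.*

*Proof.* Let $b(z)=z^{k-1}(z-q)/(1-qz)$ and $\tau=(-1)^s$. For $z=e^{\mathrm i\theta}$ we have $zb'(z)/b(z)=k-1+P_q(\theta)$, so $b(z)=e^{\mathrm i\Theta(\theta)}$. Hence the numbers $z_l=e^{\mathrm i\theta_l}$, $l\in\Lambda_s$, are the $k$ zeros of

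$$\omega(z)=(1-qz)(b(z)-\tau)=z^k-qz^{k-1}-\tau(1-qz).\tag{11}$$

Consider the identity

$$-\frac{\tau+qz^{k-1}}{\omega(z)}=\frac1{1-qz}-\frac{(1-q^2)z^k}{(1-qz)\,\omega(z)}.$$

The residue of its right side at $z_l$ is $-(1-q^2)z_l^k/\big((1-qz_l)^2b'(z_l)\big)=-z_lw_l$. The left side therefore equals $\sum_lw_l/(1-z\bar z_l)$. Compare the Taylor coefficients of order less than $k$, and conjugate to obtain the remaining values of $m$. □

### 4.2. A $k$-dimensional model

Let $0\le\gamma'<\gamma$ and $\gamma'<q_*<1$. Suppose that for one fixed $s$

$$q-\gamma'<(\kappa-1)\,Q_q^s[f_{\gamma'}]\qquad\text{for all }q\in[\gamma',q_*].\tag{12}$$

Fix $q_0$ with $\gamma'<q_0<\min(\gamma,q_*)$. The next lemma provides a continuous family of model trajectories. The member $q=q_0$ is compatible with the initialization of the scheme, and the member $q=q_*$ is the slow one.

**Lemma 4.2.** *Assume (12). On a $k$-dimensional Euclidean space $E$ there are self-adjoint operators $D=D(q)$ with spectrum in $[1,\kappa]$, vectors $v_j=v_j(q)$ for $j\in\mathbb Z$, and real numbers $\Gamma(q),c_0(q),\ldots,c_{k-2}(q)$ with the following properties. All are continuous in $q\in[q_0,q_*]$. The norms $|v_j|\le1$ and $|Dv_j|\ge1$ do not depend on $j$, and*

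$$\langle v_i,Dv_j\rangle=q^{|i-j|}\qquad\text{for }|i-j|\le k-1,\tag{13}$$

$$Dv_j-\Gamma Dv_{j+1}=\sum_{m=0}^{k-2}c_m\,(v_{j-m}-qv_{j-m+1}).\tag{14}$$

*Furthermore $\gamma'\le\Gamma(q)\le q_0$, $\Gamma(q_*)=\gamma'$, and $c_m(q_0)=0$ for $m\ge1$.*

*Proof.* Let $\chi=\min(1,f_{\gamma'}/\varepsilon)$, so that $0\le f_{\gamma'}-\chi f_{\gamma'}\le\varepsilon$. By compactness we can fix $\varepsilon>0$ such that (12) still holds with $\chi f_{\gamma'}$ in place of $f_{\gamma'}$. Put

$$\mu=(q_0-\gamma')\frac{q_*-q}{q_*-q_0},\qquad h_l=1+\frac{q-\gamma'-\mu}{Q_q^s[\chi f_{\gamma'}]}\,\chi(\xi_l).$$

Then $1\le h_l\le\kappa$, and all $h_l$ equal $1$ for $q=q_0$. Lemma 4.1 gives $\sum w_lh_l(\xi_l-\gamma')=\mu$. Thus

$$\Gamma:=\frac{\sum w_lh_l\xi_l}{\sum w_lh_l}=\gamma'+\frac{\mu}{\sum w_lh_l}$$

has the stated properties, and $\Gamma(q_0)=q_0$.

Let $E$ be the real space of all $u\in\mathbb C^{\Lambda_s}$ with $u_{-l}=\bar u_l$, equipped with the standard inner product. Set

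$$D=\operatorname{diag}(h_l),\qquad v_j=\big(\sqrt{w_l/h_l}\;e^{\mathrm ij\theta_l}\big)_{l\in\Lambda_s}.$$

The assertions on the norms and (13) follow from Lemma 4.1. Also $\langle Dv_j,Dv_{j+1}\rangle=\Gamma|Dv_{j+1}|^2$, so the left side of (14) is orthogonal to $Dv_{j+1}$.

Any $k$ consecutive $v_j$ are linearly independent, by the Vandermonde determinant. Hence the $k-1$ differences in (14) are independent. By (13) they form a basis of $(Dv_{j+1})^\perp$. This proves (14) with unique and continuous coefficients. Multiplication by $\operatorname{diag}(e^{\mathrm i\theta_l})$ shows that the coefficients do not depend on $j$. For $q=q_0$ the left side is $v_j-q_0v_{j+1}$, so only $c_0$ is nonzero. □

### 4.3. Slow runs for the eigenvalue problem

**Theorem 4.3.** *Assume (12) with $0\le\gamma'<\gamma$ and $\gamma'<q_*<1$. Then there is a run with $\delta_{j+1}=q_*^2\delta_j>0$ for all large $j$ and*

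$$\|I-B_j^{-1}A\|_A\le\min(\gamma,\ \gamma'+C\zeta^j)\qquad\text{for some }C>0,\ 0<\zeta<1.$$

*If $\gamma<q_*<1$ and (12) holds with $\gamma$ in place of $\gamma'$, then $\vartheta_k(\gamma,\kappa)\ge q_*$.*

*Proof.* If (12) holds for $\gamma$, then by continuity and compactness it holds for some $\gamma'<\gamma$. So it suffices to prove the first assertion. We move slowly through the model family and then correct the resulting errors exactly in $k$ additional dimensions.

*Step 1: An approximate trajectory.* Let $L$ be a large integer and $J=k+L^2$. Set $q_j=q_0$ for $j\le k$ and $q_j=q_*$ for $j\ge J$, and interpolate linearly in between. Put $R_{ij}=R_{ji}=q_i\cdots q_{j-1}$ for $i\le j$, so that $R_{jj}=1$.

Take the orthogonal sum of copies $E_1,\ldots,E_{J+L-1}$ of $E$, and let $H$ act as $D(q_\nu)$ on $E_\nu$. For $j\ge1$ let $u_j$ have the component $L^{-1/2}v_j(q_\nu)$ in $E_\nu$ if

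$$\min(j,J)\le\nu<\min(j,J)+L,$$

and the component zero otherwise. Then $|u_j|\le1\le|Hu_j|$.

For $|i-j|\le k$ the index sets of $u_i$ and $u_j$ differ in at most $2k$ places. Replacing one set by the other changes $u_i$ by $O(L^{-1/2})$. Moreover, $q_i$ and all $q_\nu$ from these sets differ from $q_j$ by $O(1/L)$. Apply (13) and (14) in each $E_\nu$, and use the uniform continuity of $\Gamma$ and $c_m$. This gives

$$|\langle u_i,Hu_j\rangle-R_{ij}|\le\varepsilon_j\qquad\text{for }0\le j-i\le k-1,\tag{15}$$

$$\Big|Hu_j-\sum_{m=0}^{k-2}c_m(q_j)(u_{j-m}-q_{j-m}u_{j-m+1})\Big|\le\Gamma(q_j)|Hu_j|+\varepsilon_j.\tag{16}$$

Here $\sup_j\varepsilon_j\to0$ as $L\to\infty$, and $\varepsilon_j=0$ for $j\ge J+k$. Terms with $j-m<1$ are absent from (16), since their coefficients $c_m(q_0)$ vanish.

*Step 2: The correction.* Let $\eta>0$ be small, with $q_*^2\le1-\eta$. Choose $L$ such that all $\varepsilon_j\le\eta^2$. Define the numbers

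$$\eta_j=\eta(1-\eta)^{\max(j-J,0)},\qquad \delta_1=\eta^2,\qquad \delta_{j+1}=q_j^2\delta_j .$$

From now on the constants in $O(\cdot)$ do not depend on $\eta$, $L$ or $j$. We have $\varepsilon_j+\delta_j=O(\eta\eta_j)$, and $\eta_i=\eta_j(1+O(\eta))$ for $|i-j|\le k$. For $0\le j-i\le k-1$ set

$$Z_{ij}=Z_{ji}=\frac{R_{ij}-\sqrt{(1-\eta_i)(1-\eta_j)}\,\langle u_i,(H-\delta_j)u_j\rangle}{1-\delta_j}.\tag{17}$$

By (15), $Z_{ij}=\eta_j(R_{ij}+O(\eta))$.

The principal minor of $R$ on the consecutive indices $i,\ldots,j$ is $\prod_{m=i}^{j-1}(1-q_m^2)$. Since $q_m\le q_*<1$, the submatrices of $R$ on at most $k$ consecutive indices are uniformly positive definite. For small $\eta$ the corresponding submatrices of $Z$ are therefore positive definite.

We can now choose $z_1,z_2,\ldots\in\mathbb R^k$ successively such that $\langle z_i,z_j\rangle=Z_{ij}$ for $|i-j|\le k-1$. Indeed, the prescribed inner products fix the component of $z_j$ in the span of its at most $k-1$ relevant predecessors. The missing squared length is a positive Schur complement, and an orthogonal direction is available for it. Note that $|z_j|=O(\sqrt{\eta_j})$.

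*Step 3: The run.* Add this space $\mathbb R^k$ orthogonally, with $H=I$ on it. Add also a unit vector $e$ with $He=0$ and an eigenvector for the eigenvalue $\kappa$. Then $H$ has the form required in Section 2. Put

$$y_j=\sqrt{1-\eta_j}\,u_j+z_j,\qquad x_j=e+\sqrt{\delta_j}\,y_j .$$

For $0\le j-i\le k-1$, equation (17) gives $\langle y_i,(H-\delta_j)y_j\rangle=R_{ij}=\sqrt{\delta_j/\delta_i}$. Hence

$$\langle x_i,(H-\delta_j)x_j\rangle=-\delta_j+\sqrt{\delta_i\delta_j}\,R_{ij}=0 .$$

The case $i=j$ shows that $\delta(x_j)=\delta_j$, and thus (5) holds exactly. Furthermore,

$$\delta_j^{-1/2}r_j=Hu_j+O(\sqrt{\eta_j}),\qquad \delta_i^{-1/2}(x_i-x_{i+1})=u_i-q_iu_{i+1}+O(\sqrt{\eta_i}).$$

Together with (16) and $|Hu_j|\ge1$ this yields

$$\operatorname{dist}(r_j,W_j)\le\big(\Gamma(q_j)+O(\sqrt{\eta_j})\big)\,|r_j| .$$

Since $\Gamma(q_j)\le q_0<\gamma$, the factor on the right is at most $\gamma$ for all $j$ if $\eta$ is small. For $j\ge J$ we have $\Gamma(q_j)=\gamma'$, and $\eta_j$ decays geometrically. Lemma 2.2 completes the proof. □

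## 5. Sharp convergence estimates

Write $N=k-1$. We use the elementary inequalities

$$(1+\gamma)f_0(\xi)\le f_\gamma(\xi)\le f_0(\xi)+\gamma(1-\xi).\tag{18}$$

We also use that $\psi_q(\theta)=(1-\cos\theta)P_q(\theta)/(1-q)$ satisfies

$$0\le\psi_q\le2,\qquad \psi_q\ge1\ \text{ where }\cos\theta\le0,\qquad \lim_{q\to1}\psi_q=1\ \text{ where }\cos\theta<1.\tag{19}$$

### 5.1. The gain over steepest descent

Let $g(\varphi)=\cos\varphi/(1+\cos\varphi)$. Let $\Sigma_0$ and $\Sigma_1$ be the sums of $g(l\pi/N)$ over the even and over the odd integers $l$ with $|l|<N/2$. Define

$$\beta_k=\frac{N}{2\max(\Sigma_0,\Sigma_1)} .$$

**Lemma 5.1.** *One has $1\le\beta_k<\pi/(\pi-2)$ and $\beta_k\to\pi/(\pi-2)$. For every $k$ there is an $s$ such that*

$$Q_q^s[f_\gamma]\ge\frac{(1+\gamma)(1-q)}{2\beta_k}\qquad\text{for all }q,\gamma\in[0,1).\tag{20}$$

*Proof.* On $[-\pi/2,\pi/2]$ the function $g$ is strictly concave, vanishes at the endpoints and has the integral $\pi-2$. From $g\le1/2$ we get $\beta_k\ge1$.

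For even $N$ the numbers $2\pi\Sigma_0/N$ and $2\pi\Sigma_1/N$ are, in some order, the midpoint rule and the trapezoidal rule with $N/2$ cells. For odd $N$ their average is the midpoint rule with $N$ cells. By concavity the midpoint rule exceeds the integral, which in turn exceeds the trapezoidal rule. This proves $\beta_k<\pi/(\pi-2)$. The limit follows from the convergence of Riemann sums.

For $|l|<N/2$ put $\varphi=\pi-\theta_{k-l}$ and $c=\cos\varphi=-\xi_{k-l}$. Since $\Theta'\ge N$, we have $|\varphi|\le|l|\pi/N$. Therefore

$$c\ge\cos\frac{l\pi}N\ge\sin\frac{\pi}{2N}\ge\frac1N .$$

It follows that

$$w_{k-l}=\frac{1-q^2}{N(1+2qc+q^2)+1-q^2}\ \ge\ \frac{1-q}{N(1+c)},$$

because this inequality is equivalent to $N(q+c)\ge1+q$. Hence $w_{k-l}f_0(\xi_{k-l})\ge(1-q)\,g(l\pi/N)/N$. Sum over the parity class of $l$ with the larger sum and apply (18). □

**Theorem 5.2.** *For all $k\ge2$, $0<\gamma<1$ and $\kappa>1$,*

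$$\vartheta_k(\gamma,\kappa)\ \ge\ \sigma^{\beta_k}\ >\ \sigma^{\pi/(\pi-2)} .$$

*For $k=2$, $k=4$ and all odd $k$ one has $G_k=\beta_k$. For even $k\ge6$ one has $\beta_{k-1}\le G_k\le\beta_k$. In particular,*

$$\sup_kG_k=\lim_{k\to\infty}G_k=\frac{\pi}{\pi-2}.$$

*Proof.* Put $a=(\kappa-1)(1+\gamma)/2$, so that $\sigma=(\gamma+a)/(1+a)$. Let $\hat q$ solve $q-\gamma=a(1-q)/\beta_k$. By (20), the second part of Theorem 4.3 applies to every $q_*\in(\gamma,\hat q)$. Thus $\vartheta_k\ge\hat q$. Since $\beta_k\ge1$, Bernoulli's inequality gives

$$\frac1{\hat q}=1+\frac{1-\gamma}{\gamma+a/\beta_k}\le1+\beta_k\Big(\frac1\sigma-1\Big)\le\sigma^{-\beta_k}.$$

This proves the first assertion and $G_k\le\beta_k$.

For the converse we construct a polynomial $p(\xi)=(1-\xi)\hat p(\xi)$ of degree at most $N$ with

$$p\ge f_0\ \text{ on }[-1,1],\qquad \frac1{2\pi}\int_{-\pi}^{\pi}\hat p(\cos\theta)\,d\theta=\frac1{2\beta_k}.\tag{21}$$

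For $k=2$ take $p=(1-\xi)/2$. For $k=4$ take $p=\frac4{27}(1-\xi)^3$. This majorizes $f_0$ by the arithmetic-geometric mean inequality, and the mean in (21) is $2/9$.

Now let $N=2K$ be even. Let $S$ be the Hermite interpolant of degree at most $K$ to $\sqrt t$ at the nodes

$$t_m=\sin^2\frac{(2m+1)\pi}{N}\quad(0\le m<K),\qquad t_K=1 .$$

All nodes in $(0,1)$ are double. The node $1$ is simple for even $K$ and double for odd $K$. Thus $(-1)^{K+1}\prod_m(t-t_m)\ge0$ on $[0,1]$. The derivative of $\sqrt t$ of order $K+1$ has the sign $(-1)^K$, so the interpolation error formula gives $S(t)\ge\sqrt t$ on $[0,1]$. Hence $p(\xi)=(S(\xi^2)-\xi)/2$ majorizes $f_0$ and vanishes at $\xi=1$.

At the $N$ equidistant angles $\theta=\pi/2+(2m+1)\pi/N$ we have $p(\cos\theta)=f_0(\cos\theta)$. If one of these angles has $\cos\theta=1$, then $K$ is odd, and the double node gives $\hat p(1)=0$. Since $\deg\hat p<N$, the mean in (21) equals the average over these angles. This average is the midpoint sum of $g$ divided by $N$, which is $1/(2\beta_k)$. So (21) holds.

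By (18), the polynomial $p_\gamma=p+\gamma(1-\xi)$ majorizes $f_\gamma$. By (19) and dominated convergence,

$$\lim_{q\to1}\frac{M_q[p_\gamma]}{1-q}=\gamma+\frac1{2\beta_k}.$$

Let $0<c<(1-\gamma)/(\gamma+1/(2\beta_k))$. Theorem 3.1 then gives $\vartheta_k\le1-c/\kappa$ for large $\kappa$. On the other hand $\kappa(1-\sigma)\to2(1-\gamma)/(1+\gamma)$. Therefore

$$G_k\ge\frac{1+\gamma}{2\gamma+1/\beta_k},$$

and $\gamma\to0$ gives $G_k\ge\beta_k$. For even $k\ge6$ use the polynomial constructed for $k-1$. □

### 5.2. The limit $k\to\infty$

The substitution $\tan(\theta/2)=\frac{1-q}{1+q}\tan(\varphi/2)$ turns $P_q\,d\theta$ into $d\varphi$. It shows that $M_q[f_\gamma]$ decreases to zero as $q$ increases to $1$. Hence

$$q-\gamma=(\kappa-1)\,M_q[f_\gamma]\tag{22}$$

has a unique root $\vartheta_*(\gamma,\kappa)$ in $(\gamma,1)$. Direct integration gives

$$M_q[f_\gamma]=\frac1{2\pi q}\left[(1-q^2)\arccos(-\gamma)-2(1-2\gamma q+q^2)\arctan\left(\frac{1-q}{1+q}\sqrt{\frac{1+\gamma}{1-\gamma}}\right)\right].$$

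**Theorem 5.3.** *Let $0<\gamma<1$, $\kappa>1$ and $k\ge8$. With $\kappa_\pm=1+\big(1\pm\frac6{k-1}\big)(\kappa-1)$ one has*

$$\vartheta_*(\gamma,\kappa_-)\le\vartheta_k(\gamma,\kappa)\le\vartheta_*(\gamma,\kappa_+).$$

*In particular, $\lim_{k\to\infty}\vartheta_k(\gamma,\kappa)=\vartheta_*(\gamma,\kappa)$.*

*Proof.* We use Selberg's polynomials [10, Ch. 1]: the indicator function of an arc of the circle has a trigonometric majorant and a trigonometric minorant of degree at most $N-1$, whose means differ from its own mean by $1/N$.

The even function $F(\theta)=f_\gamma(\cos\theta)/(1-\cos\theta)$ is continuous and nondecreasing on $[0,\pi]$, with values from $0$ to $(1+\gamma)/2$. It can be approximated uniformly, from above and from below, by nonnegative combinations of indicator functions of arcs with coefficient sum at most $(1+\gamma)/2$. Replace the indicators by Selberg's polynomials and take even parts. For any $\varepsilon>0$ this yields cosine polynomials $F_-\le F\le F_+$ of degree at most $N-1$, whose means differ from that of $F$ by at most $(1+\gamma)(1+\varepsilon)/(2N)$.

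Define $p_\pm(\cos\theta)=(1-\cos\theta)F_\pm(\theta)$. Then $p_-\le f_\gamma\le p_+$, and the degrees are at most $N$. By (18) and (19),

$$\big|M_q[p_\pm-f_\gamma]\big|\le(1+\gamma)(1-q)\frac{1+\varepsilon}N,\qquad M_q[f_\gamma]\ge(1+\gamma)(1-q)\frac{\pi-2}{2\pi}.$$

Since $2\pi/(\pi-2)<6$, a small $\varepsilon$ gives, for all $q$,

$$M_q[p_+]\le\Big(1+\frac6N\Big)M_q[f_\gamma],\qquad Q_q^s[f_\gamma]\ge Q_q^s[p_-]=M_q[p_-]\ge\Big(1-\frac6N\Big)M_q[f_\gamma].$$

Theorem 3.1 now applies to every $q\in(\vartheta_*(\gamma,\kappa_+),1)$, and Theorem 4.3 applies to every $q_*\in(\gamma,\vartheta_*(\gamma,\kappa_-))$. The limit follows since $\vartheta_*$ is continuous in $\kappa$. □

### 5.3. Exact factors for poor preconditioners

**Theorem 5.4.** *Let $k\ge2$, $\kappa>1$, $0<\gamma<1$ and $\gamma\ge1-2/(k-1)^2$. Then $\vartheta_k(\gamma,\kappa)$ is the unique root $q\in(\gamma,1)$ of*

$$\kappa\,(q-\gamma)\,\big(k-(k-2)q\big)=(\kappa-1)(1-\gamma)(1+q).\tag{23}$$

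*Proof.* Take $s=0$ and any $q\in[\gamma,1)$. The polynomial (11) factors as

$$\omega(z)=(z-1)\Big(1+z^N+(1-q)\sum_{0<m<N}z^m\Big).$$

Let $a_0,\ldots,a_N\ge0$ be the coefficients of the second factor, scaled to have sum $1$. Define a polynomial $\Pi$ of degree $N$ by $\Pi(\cos\theta)=\big|\sum_m a_me^{\mathrm im\theta}\big|^2$. It is nonnegative on $[-1,1]$, equals $1$ at $\xi_0=1$, and vanishes at the other nodes of the rule.

We have $1-\cos m\theta\le m^2(1-\cos\theta)$, and a distribution on $[0,N]$ has variance at most $N^2/4$. Therefore

$$1-\Pi(\xi)\le(1-\xi)\sum_{m,m'}a_ma_{m'}(m-m')^2\le\frac{N^2}2(1-\xi)\le\frac{1-\xi}{1-\gamma}.$$

Thus $p(\xi)=\gamma-\xi+(1-\gamma)\Pi(\xi)$ satisfies both $p\ge0$ and $p\ge\gamma-\xi$. At every node one of these is an equality. So $p$ majorizes $f_\gamma$ and agrees with it at all nodes. Lemma 4.1 gives

$$M_q[p]=Q_q^0[f_\gamma]=\gamma-q+(1-\gamma)w_0,\qquad w_0=\frac{1+q}{k-(k-2)q}.$$

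The conditions of Theorems 3.1 and 4.3 are therefore the two strict inequalities associated with (23). The left side of (23) minus its right side is a polynomial in $q$ of degree at most two. It is negative at $q=\gamma$ and positive at $q=1$, so it has exactly one zero in between. The two theorems bound $\vartheta_k$ by this zero from above and from below. □

For $k=2$ the root is $\sigma$, as it must be. For fixed $k$ and $\kappa$, equation (23) gives $1-\vartheta_k\sim(1-\gamma)/\kappa$ as $\gamma\to1$. This quantifies the approach to stationarity found in [12, Thm. 4.3], now for the standard initialization.

### 5.4. Preconditioners tending to the exact inverse

**Corollary 5.5.** *For all $k\ge2$, $\kappa>1$ and $0<\gamma<1$ there is a run in which $\|I-B_j^{-1}A\|_A$ tends to zero geometrically and whose asymptotic convergence factor is $(\kappa-1)/(\kappa+5)$.*

*Proof.* Since $2\beta_k<6$, inequality (20) implies (12) for $\gamma'=0$ and $q_*=(\kappa-1)/(\kappa+5)$. Apply Theorem 4.3. □

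For large $\kappa$ these runs need order $\kappa$ steps per digit, whereas (3) corresponds to order $\sqrt\kappa$.

**Remark 5.6.** For $\gamma\to0$, equation (22) becomes

$$\frac{\pi q^2}{2(1+q^2)\arctan q}=\frac{\kappa-1}{\kappa+1}.$$

The test problem of [12] has $\lambda_1=2$, $\lambda_2=5$ and $\kappa\approx5/3$. Here the root is about $0.162$. It lies between the PSD factor $0.25$ and the Invert-Lanczos factor $0.127$.

## 6. Conclusion

Under flexible preconditioning the worst-case factors of the $(k)$-schemes do not approach the Invert-Lanczos factor, even for large $k$ and small $\gamma$. They converge to the root of (22). The PSD estimate can be improved, but only by a bounded factor in the number of steps. The largest gain is $2$ for LOPCG, and its supremum over the whole hierarchy is $\pi/(\pi-2)$. This is a worst-case counterpart of the observation in [12] that schemes with $k\ge4$ add little in practice.

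All results are asymptotic in the number of steps. The order of the matrices in Theorem 4.3 and the length of the transient depend on the parameters and have not been optimized. The exact value of $\vartheta_k$ for $\gamma<1-2/(k-1)^2$ and that of $G_k$ for even $k\ge6$ remain open.
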